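\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\CTL}{\mathrm{CTL}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Sz}{\mathsf{Sz}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\DeclareMathOperator{\lX}{\mathbf{X}}
\DeclareMathOperator{\lF}{\mathbf{F}}
\DeclareMathOperator{\lG}{\mathbf{G}}
\DeclareMathOperator{\lU}{\mathbf{U}}
\DeclareMathOperator{\lR}{\mathbf{R}}
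\DeclareMathOperator{\lW}{\mathbf{W}}
\DeclareMathOperator{\lM}{\mathbf{M}}

\title{Learning LTL from Kripke Structures is $\EXPSPACE$-complete with a Binary Size Bound, and Undecidable for Some Fragments without One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare LTL learning and CTL learning on the same examples, namely finite Kripke structures. Deciding whether there is a separating LTL-formula of size at most $B$ is $\EXPSPACE$-complete for $B$ in binary, already for two structures over two propositions. The same problem for CTL is $\NP$-complete, so it is unconditionally easier. Without a size bound, separability is undecidable for the fragment built from next, eventually and conjunction. More generally, among the $32$ sets of operators $\{\lX\}\subseteq\Op\subseteq\{\neg,\wedge,\vee,\lX,\lF,\lG\}$, exactly four give an undecidable problem.
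\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) and Computation Tree Logic (CTL) are the standard languages for specifying reactive systems. Since good specifications are hard to write, one would like to infer them from examples. In passive learning, one is given positive and negative examples and looks for a small formula that tells them apart.

The complexity of this task was first studied by Fijalkow and Lagarde~\cite{FL}, and then by Mascle, Fijalkow and Lagarde~\cite{MFL}, who proved $\NP$-completeness for many fragments of LTL on finite words. Bordais, Neider and Roy~\cite{BNR} proved $\NP$-completeness for full LTL on ultimately periodic words and for full CTL on Kripke structures. (See~\cite{MG} for a related result on Hennessy--Milner logic.) They ended with the conjecture that CTL learning is, in some sense, the harder of the two problems, and later found syntactic restrictions that support it~\cite{BNR2}.

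That comparison gives the two logics different inputs: single executions for LTL, whole systems for CTL. Yet both logics describe systems, and one may equally ask for a short LTL property that a correct design has and a faulty one lacks. Much less is known about this question. For every fragment of CTL, separability is decidable, and a separable sample has a separating formula of at most exponential size~\cite{BNR3,BN}. General theorems give similar results for many other languages~\cite{KM,BN}. Bordais and Neider~\cite{BN} point out, however, that they cannot apply their theorem to LTL on Kripke structures.

In this work, the examples are Kripke structures for both logics. We show that the comparison then goes the other way.
\begin{itemize}
\item For full LTL, deciding whether there is a separating formula of size at most $B$ is $\EXPSPACE$-complete when $B$ is in binary, and $\PSPACE$-complete when $B$ is in unary (Theorem~\ref{thm:exp}). This holds with two propositions, one positive structure and one fixed negative structure. For CTL the problem is $\NP$-complete with either encoding. With a binary bound, LTL learning is thus strictly harder than CTL learning, without any complexity assumption.
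\item Without a size bound, it is undecidable whether a given structure satisfies some formula built from $\lX$, $\lF$ and $\wedge$ that is false on the word $(\{p\}\{r\})^\omega$. We classify all fragments that contain $\lX$ and use only operators among $\neg,\wedge,\vee,\lX,\lF,\lG$: separability is undecidable for exactly four of them (Theorem~\ref{thm:und}). For these four, the size of a smallest separating formula has no computable bound. Hence the bounds of~\cite{BN} cannot be extended to all fragments of LTL on Kripke structures.
\end{itemize}

Both results start from the formula $\lF(p\wedge\lX^m r)$, which relates positions at distance exactly $m$. Simulating Turing machines by such constraints is a classical idea. It gives $\EXPSPACE$-hardness when distances are written in binary~\cite{AH}, and undecidability when they are parameters~\cite{AELP}. In those works the formula is part of the input. Here the learner chooses it, so the main difficulty is to exclude every other formula. For full LTL we do this in two stages. First, a sample of polynomial size forces exponentially many nested $\lX$. The size bound then leaves room for only two further operators. This second stage is inspired by the concise formulae of~\cite{BNR}. For the fragments there is no size bound, and we use a decomposition of formulae into rigid patterns, close to the normal forms of~\cite{MFL,Fortin}.

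Separability by formulae built from next, eventually and conjunction was shown to be $\PSPACE$-complete for words enriched by Horn ontologies by Fortin et al.~\cite{Fortin}. The closest undecidability results that we know of concern description logics, over relational structures and with ontologies~\cite{Funk}.

\section{LTL and CTL learning from Kripke structures}

\subsection{Syntax and semantics}

\paragraph{Formulae.}
Let $\Prop$ be a non-empty finite set of propositions. A \emph{word} is an element $w=w[0]w[1]\cdots$ of $(2^{\Prop})^\omega$. For
\[
\Op\subseteq\{\neg,\wedge,\vee,\Rightarrow,\Leftrightarrow,\lX,\lF,\lG,\lU,\lR,\lW,\lM\},
\]
we write $\LTL(\Op)$ for the formulae built from propositions with the operators of $\Op$. Full LTL allows all twelve. The semantics is the usual non-strict one, as in~\cite{BNR}. In particular,
\begin{equation}\label{eq:unfold}
\begin{aligned}
\alpha\circ\beta&\equiv\beta\vee(\alpha\wedge\lX(\alpha\circ\beta))&&\text{for }\circ\in\{\lU,\lW\},\\
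\alpha\circ\beta&\equiv\beta\wedge(\alpha\vee\lX(\alpha\circ\beta))&&\text{for }\circ\in\{\lR,\lM\}.
\end{aligned}
\end{equation}
The size $\Sz(\varphi)$ is the number of distinct sub-formulae of $\varphi$. For CTL we use the definitions of~\cite{BNR}.

Two words are \emph{stutter-equivalent} if they differ only in the lengths of their finite blocks of equal letters. Formulae without $\lX$ do not distinguish such words~\cite{Lamport}.

\paragraph{Kripke structures.}
A Kripke structure $K$ has finitely many states labelled by subsets of $\Prop$, a non-empty set of initial states, and a transition relation in which every state has a successor. Its \emph{traces} are the words labelling infinite paths from initial states. They form the set $\Tr(K)$. We write $K\models\varphi$ if every trace satisfies the LTL-formula $\varphi$. This can be decided in space polynomial in $|K|+\Sz(\varphi)$~\cite{SC}.

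We identify an ultimately periodic word with a structure that has it as its only trace. Disjoint union of structures gives the union of their trace sets.

\subsection{Decision problems}

\begin{definition}
A \emph{sample} is a pair $(\mathcal P,\mathcal N)$ of non-empty finite sets of Kripke structures over a common set of propositions. A formula $\varphi$ \emph{separates} it if $K\models\varphi$ for all $K\in\mathcal P$ and $K\not\models\varphi$ for all $K\in\mathcal N$.
\begin{itemize}
\item $\LTL_{\Learn}(\Op)$: given a sample and $B\in\N$, is there a separating formula in $\LTL(\Op)$ of size at most $B$?
\item $\LTL_{\Sep}(\Op)$: given a sample, is there a separating formula in $\LTL(\Op)$?
\end{itemize}
We omit $\Op$ for full LTL, and define $\CTL_{\Learn}$ in the same way.
\end{definition}

Thus a negative structure needs only one violating trace, and the positive structures can always be merged into one. The following fact is essentially known.

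\begin{proposition}\label{prop:ctl}
$\CTL_{\Learn}$ is $\NP$-complete, whether $B$ is written in unary or in binary.
\end{proposition}
\begin{proof}
The unary case is proved in~\cite{BNR}. It remains to see that a separable sample with $n$ states in total has a separating formula of size $O(n)$. Run partition refinement on the states, keeping a defining formula $\psi_Y$ for each block $Y$. A split replaces $\psi_Y$ by $\psi_Y\wedge\chi$ and $\psi_Y\wedge\neg\chi$, where $\chi$ is a proposition or $\mathbf{E}\lX\psi_Z$ for a block $Z$. This creates at most four sub-formulae. After fewer than $n$ splits, the blocks are the bisimilarity classes. Every CTL-formula defines a union of such classes~\cite{BCG}, so a separating formula can be replaced by a disjunction of formulae $\psi_Y$.
\end{proof}

\section{LTL learning with a binary bound is $\EXPSPACE$-complete}

This section is devoted to the following result.

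\begin{theorem}\label{thm:exp}
Let $\Op$ contain $\lX$, $\lF$ and at least one of $\wedge$ and $\Leftrightarrow$. Then $\LTL_{\Learn}(\Op)$ is $\EXPSPACE$-complete for $B$ in binary, and $\PSPACE$-complete for $B$ in unary. Hardness holds with two propositions, one positive structure and one fixed negative structure.
\end{theorem}

Throughout the section, $\Prop=\{p,r\}$ and
\[
\theta_m:=\lF(p\wedge\lX^m r),\qquad\text{so that }\Sz(\theta_m)=m+4.
\]

\begin{definition}
A word $w$ is \emph{$m$-tight} if $p\in w[0]$, the proposition $p$ is infinitely often true and infinitely often false in $w$, and for all $i$ we have $p\in w[i]$ if and only if $r\notin w[i+m]$.
\end{definition}

An $m$-tight word violates $\theta_m$. The positive structure of our reduction has two parts. The first either satisfies $\theta_m$ or has an $m$-tight trace, according to the behaviour of a Turing machine. The second ensures that every small separating formula rejects all $m$-tight words.

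\subsection{Simulating a Turing machine}\label{sec:tm}

Let $T$ be a deterministic Turing machine with one tape, infinite to the right. It starts on the first cell of a blank tape, in a non-halting state $q_0$, and never moves left of that cell. We write $\square$ for the blank.

Let $\Gamma$ consist of the tape symbols, the pairs of a state and a tape symbol, and two \emph{walls} $\#$ and $\dagger$. A pair with a halting state is a \emph{halting symbol}. Adding a tape symbol if needed, we assume that $c:=|\Gamma|$ is even. We identify $\Gamma$ with $\{0,\dots,c-1\}$ so that $\dagger=0$.

Let $\delta:\Gamma^3\to\Gamma\setminus\{\dagger\}$ be the usual local rule, which gives the next content of a cell from its current content and that of its two neighbours. A wall always becomes $\#$, and a head that moves onto a wall disappears.

\begin{definition}
A \emph{candidate} is a sequence $s=s_0s_1\cdots$ in
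\[
\#\,(q_0,\square)\,\square^*\,{\dagger}\,(\Gamma\setminus\{\dagger\})^\omega\ \cup\ \{\#\,(q_0,\square)\,\square^\omega\}.
\]
Its \emph{prediction} $\hat s$ is given by $\hat s_0:=\dagger$ and $\hat s_i:=\delta(s_{i-1},s_i,s_{i+1})$ for $i\ge1$. Its \emph{encoding} is the word in which $p$ holds exactly at the positions $ci+\hat s_i$, and $r$ fails exactly at the positions $ci+s_i$, for $i\in\N$.

The traces of the structure $K_T$ are the encodings of the candidates without halting symbols.
\end{definition}

\begin{example}
Suppose that $c=6$, $s_i=2$ and $\hat s_i=4$. The six letters of the encoding from position $6i$ on are $\{r\}\,\{r\}\,\emptyset\,\{r\}\,\{p,r\}\,\{r\}$.
\end{example}

The structure $K_T$ can be built in polynomial time. A state stores the three current symbols, the position modulo $c$, and a bounded amount of information about the form of the candidate so far.

\begin{lemma}\label{lem:tm}
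Let $k\ge2$.
\begin{enumerate}
\item Exactly one candidate, denoted $s^k$, satisfies $s_{i+k}=\hat s_i$ for all $i$. A candidate that satisfies these equations for $0\le i\le n$ agrees with $s^k$ up to position $n+k$.
\item The sequence $s^k$ contains a halting symbol if and only if $T$ halts within its first $k-1$ cells.
\item If $T$ halts within $k-1$ cells, then $K_T\models\theta_{ck}$. Otherwise $K_T$ has a $ck$-tight trace.
\end{enumerate}
\end{lemma}
\begin{proof}
The equation for $i=0$ says that $s_k=\dagger$, which determines $s_0,\dots,s_k$. For $i\ge1$, the equation defines $s_{i+k}$ from earlier symbols, and never produces $\dagger$. This proves the first item.

In $s^k$, the positions divisible by $k$ carry walls. Between them stand the successive configurations of $T$ on $k-1$ cells, until $T$ halts or the head disappears. In the latter case no head appears again. This proves the second item.

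The encoding of $s$ violates $\theta_{ck}$ if and only if $r$ fails at $c(i+k)+\hat s_i$ for every $i$, that is, if and only if $s=s^k$. The encoding of $s^k$ is $ck$-tight, and it is a trace of $K_T$ exactly when $s^k$ has no halting symbol.
\end{proof}

\subsection{The reduction}

We fix some constants, which we do not try to optimise. Let $g:=513$, let $d_i:=2^{i+2}$ for $1\le i\le 2g$, and put
\[
\Delta:=\{d_1,\dots,d_{2g}\},\qquad D:=d_{2g},\qquad S:=\bigcup_{j=1}^{g}\{d_{2j-1},\dots,d_{2j}-1\}.
\]
A non-zero difference $d_i-d_j$ determines both $i$ and $j$.

\begin{definition}\label{def:red}
For $k,l\in\N\cup\{\infty\}$ with $k\ge2$ and $l>D$, let $v_{k,l}$ be the word in which
\[
p\text{ holds exactly on }\{0\}\cup(k+S),\qquad r\text{ fails exactly on }\{k\}\cup(k+l+S),
\]
where infinite positions are ignored. For $1\le j\le g$, let $v^j_{k,l}$ be obtained from $v_{k,l}$ by making $r$ true at position $k+l+d_{2j-1}$.

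The traces of the structure $K^-$ are all the words $v_{k,l}$. For a multiple $m$ of $5$ with $m>D+3$, the traces of the structure $K^+_m$ are:
\begin{enumerate}
\item[(P1)] the words $v_{k,l}$, except those for which $k$ and $l$ are both finite multiples of $m$;
\item[(P2)] all the words $v^j_{k,l}$;
\item[(P3)] all the words that have the letter $\{p,r\}$ at every position of some residue class modulo $5$.
\end{enumerate}
\end{definition}

The structure $K^-$ is a fixed path with three self-loops: two choose $k$ and $l$, and the last produces the suffix $\{r\}^\omega$. The families (P2) and (P3) are also given by fixed structures.

Suppose that $m$ is the least common multiple of a set $Q$ of integers. To obtain (P1), take a copy of $K^-$ for each $q\in Q$ and each of the first two loops. Equip that loop with a counter modulo $q$, and allow it to be left only if the resulting value of $k$, respectively $l$, is not divisible by $q$. Thus $K^+_m$ can be built in time polynomial in $\sum_{q\in Q}q$, although $m$ may be exponentially larger.

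The instance of the learning problem will be $\mathcal P=\{K_T,K_m^+\}$, $\mathcal N=\{K^-\}$ and $B=m+4$.

\subsection{The easy direction}

\begin{lemma}\label{lem:easy}
Both $\theta_m$ and $\lF(p\Leftrightarrow\lX^m r)$ hold on $K_m^+$ and fail on $K^-$.
\end{lemma}
\begin{proof}
In $v_{m,m}$, the proposition $p$ holds at $i$ exactly when $r$ fails at $i+m$. Hence both formulae fail on $K^-$. As the first implies the second, it remains to show that $K^+_m\models\theta_m$.

A word satisfies $\theta_m$ as soon as $r$ fails at fewer positions than $p$ holds. This covers (P2), and also (P1) when $k$ or $l$ is infinite. If $k,l$ are finite and $v_{k,l}\not\models\theta_m$, then $\{m\}\cup(m+k+S)\subseteq\{k\}\cup(k+l+S)$. These sets have the same cardinality, so they are equal, and comparing their two least elements gives $k=l=m$. Finally, the words of (P3) satisfy $\theta_m$ because $5$ divides $m$.
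\end{proof}

\subsection{The hard direction}

\begin{lemma}\label{lem:hard}
Let $\varphi$ be a formula of full LTL such that $\Sz(\varphi)\le m+4$, $K_m^+\models\varphi$ and $K^-\not\models\varphi$. Then $\varphi$ is false on every $m$-tight word.
\end{lemma}

We fix such a formula $\varphi$ for the whole subsection. On infinite words, $\lX$ distributes over every operator. Pushing all occurrences of $\lX$ down to the propositions gives an equivalent formula $\varphi^*$. It is an $\lX$-free combination of \emph{leaves} $\lX^a x$ with $x\in\{p,r\}$, and we call $a$ the \emph{offset} of the leaf. For instance, $\lX(p\lU\lX r)$ has the leaves $\lX p$ and $\lX^2r$.

A leaf of offset $a$ requires $a$ distinct sub-formulae of $\varphi$ headed by $\lX$. Hence all offsets are at most $m+3$. Call \emph{gate} a sub-formula of $\varphi$ headed by an operator other than $\lX$. If $\varphi$ has $h$ gates, then $\varphi^*$ has at most $2^h$ leaves.

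The \emph{leaf word} of a word $w$ records, at each position, which leaves are true there. If two words have stutter-equivalent leaf words, then $\varphi$ does not distinguish them.

\subsubsection{Moving edges}

An \emph{$x$-edge} of $w$ is a position $e\ge1$ such that $x$ belongs to exactly one of $w[e-1]$ and $w[e]$. A word is determined by its first letter and its edges. The next lemma is a variant of the generalised stuttering principle of Ku\v{c}era and Strej\v{c}ek~\cite{KS}.

\begin{lemma}\label{lem:edge}
Let $w$ have finitely many edges. Let $w'$ be obtained from $w$ by keeping the first letter, moving some edges one step to the right and leaving the others fixed, so that no two edges of the same proposition merge. If $\varphi$ distinguishes $w$ from $w'$, then there are a leaf $\lX^b x$ and a moved $x$-edge $e$ of $w$ such that:
\begin{itemize}
\item either $b=e$;
\item or $b-a=e-f+\varepsilon$ for some leaf $\lX^a y$, some fixed $y$-edge $f$ and some $\varepsilon\in\{0,1\}$.
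\end{itemize}
\end{lemma}
\begin{proof}
Suppose that neither case ever occurs. The initial value of a leaf $\lX^b x$ depends on the first letter and on the number of $x$-edges that are at most $b$. Afterwards, the leaf flips at the times $e-b$, for the $x$-edges $e>b$.

Since the first case does not occur, the two leaf words have the same first letter and the same flips, except that a flip caused by a moved edge is delayed from its time $t$ to $t+1$. Since the second case does not occur, no fixed edge causes a flip at time $t$ or $t+1$. The order of all flips, including ties, is therefore unchanged. So the two leaf words are stutter-equivalent.
\end{proof}

\subsubsection{Two leaves at distance at least $m$}

\begin{lemma}\label{lem:leaves}
The formula $\varphi$ is false on $v_{m,m}$, and it has leaves $\lX^a p$ and $\lX^b r$ with $b-a\ge m$.
\end{lemma}
\begin{proof}
The formula $\varphi$ is false on some $v_{k,l}$. By (P1), $k$ and $l$ are finite multiples of $m$. The $p$-edges of this word are $\{1\}\cup(k+\Delta)$, and its $r$-edges are $\{k,k+1\}\cup(k+l+\Delta)$.

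By (P1), $\varphi$ is true on $v_{k+1,l}$, which is obtained by moving every edge except the $p$-edge $1$. All moved edges are at least $k$, so Lemma~\ref{lem:edge} gives a leaf of offset at least $k-1$. Hence $k\le m+4$, and so $k=m$. Moreover, $\varphi$ has at least $m-1$ sub-formulae headed by $\lX$ and at least one proposition. It therefore has at most four gates, and at most $16$ leaves.

Similarly, $\varphi$ is true on $v_{m,l+1}$. Here the moved edges are at least $m+l$ and the fixed ones at most $m+D$. So some offset is at least $l-D$. This gives $l\le m+3+D<2m$, and so $l=m$.

Now let $1\le j\le g$. By (P2), $\varphi$ is true on $v^j_{m,m}$, which is obtained from $v_{m,m}$ by moving only the $r$-edge $e=2m+d_{2j-1}$. No offset equals $e$. Hence there are leaves $\lX^b r$ and $\lX^a y$, a fixed $y$-edge $f$ and $\varepsilon\in\{0,1\}$ with
\[
b-a=e-f+\varepsilon.
\]
As $b\le m+3$ and $d_1=8$, we have $f\ge m+5$. So there is $d\in\Delta$ such that $f=m+d$ if $y=p$, and $f=2m+d$ if $y=r$.

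The triple $(\lX^b r,\lX^a y,\varepsilon)$ thus determines $d_{2j-1}-d$. If this difference is not zero, it determines $j$. There are at most $16\cdot16\cdot2<g$ triples, so the difference is zero for some $j$. For this $j$ we have $y=p$, because the $r$-edge $e$ is not fixed. Then $b-a=m+\varepsilon$.
\end{proof}

\subsubsection{Formulae with two gates}

We need three observations.
\begin{enumerate}
\item[(O1)] No choice of values for at most four leaves at position $0$ forces $\varphi$ to be false. Indeed, distinct leaves read distinct pairs of a position and a proposition. Four positions miss some residue class modulo $5$, so every such choice is realised by a word of (P3).
\item[(O2)] For every binary operator $\circ$, either truth value of $\alpha\circ\beta$ at a position can be forced by the values of $\alpha$ and $\beta$ at that position. The pair (true, true) forces true. The pair (true, false) forces false for $\Rightarrow$ and $\Leftrightarrow$, and (false, false) does so for the other operators.
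\item[(O3)] If the pairs of values of $(\alpha,\beta)$ at positions $i$ and $i+1$ differ, then these two pairs determine the value of $\alpha\circ\beta$ at $i$. Indeed, by~\eqref{eq:unfold}, at most one pair defers the decision to the next position.
\end{enumerate}

\begin{lemma}\label{lem:two}
The formula $\varphi$ has exactly two gates, at least one of them binary. Its leaves are exactly $\pi:=p$ and $\rho:=\lX^m r$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:leaves}, $\varphi$ contains both propositions and at least $m$ sub-formulae headed by $\lX$. So it has a binary gate, and at most two gates. By (O1) and (O2),
\begin{equation}\label{eq:repeat}
\text{if all gates are binary, then some leaf occurs twice in }\varphi^*.
\end{equation}
This excludes a single gate. So there are two gates and exactly $m$ sub-formulae headed by $\lX$. The two leaves given by Lemma~\ref{lem:leaves} must then be $\pi$ and $\rho$.

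If one gate is unary, then $\varphi^*$ has only two occurrences of leaves, and we are done. Otherwise, up to the order of the arguments of $\circ'$, the formula $\varphi^*$ is
\[
(\alpha\circ\beta)\circ'\gamma\qquad\text{or}\qquad(\alpha\circ\beta)\circ'(\lX^j\alpha\circ\lX^j\beta),
\]
where $\alpha,\beta,\gamma$ are leaves and $j\ge0$. The second form arises when the inner gate is shared. In the first form, \eqref{eq:repeat} allows only two distinct leaves. In the second, $\alpha$ and $\beta$ carry different propositions, so~\eqref{eq:repeat} gives $j=0$, and again there are only two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We regard $\varphi^*$ as an $\lX$-free formula over the atoms $\pi$ and $\rho$. The leaf word of $v_{m,m}$ and that of any $m$-tight word are stutter-equivalent to
\[
\sigma:=(\{\pi\}\{\rho\})^{g+1}\{\rho\}^\omega\qquad\text{and}\qquad\tau:=(\{\pi\}\{\rho\})^\omega,
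\]
respectively. We know that $\sigma\not\models\varphi^*$, and we must show that $\tau\not\models\varphi^*$.

Let $\chi$ be a formula over $\pi,\rho$ with at most one operator. At each of the positions $0$ and $1$, it has the same value on $\sigma$ as on $\tau$. This is immediate for an atom, and for $\neg$, $\lF$ or $\lG$ applied to an atom. For a binary operator applied to distinct atoms it follows from (O3). A formula $\alpha\circ\alpha$ is either valid or equivalent to $\alpha$.

We now consider the outermost operator of $\varphi^*$.
\begin{itemize}
\item It is binary. Each argument has at most one operator. If the arguments are equal, then $\varphi^*$ is valid or equivalent to its argument. Otherwise one of them is an atom, whose value changes between positions $0$ and $1$, so (O3) applies. In both cases $\varphi^*$ has the same value on $\sigma$ and $\tau$.
\item $\varphi^*=\lF\chi$. Then $\chi$ is false at positions $0$ and $1$ of $\sigma$, hence of $\tau$. Since $\tau$ has period $2$, we get $\tau\not\models\lF\chi$.
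\item $\varphi^*=\neg\chi$ or $\varphi^*=\lG\chi$. Then $\chi$ is $\pi\circ\rho$ or $\rho\circ\pi$. By (O2), suitable values of the two leaves at position $0$ force $\varphi$ to be false. This contradicts (O1).\qedhere
\end{itemize}
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
For the upper bounds, guess the at most $B$ sub-formulae of a formula and model check it on each structure. This takes space polynomial in $B$ and in the size of the sample, and Savitch's theorem removes the non-determinism.

Let $L\in\EXPSPACE$ and let $z$ be an input. In polynomial time, we build a machine $T$ that writes $z$, runs a decider for $L$, halts if $z\in L$ and loops otherwise. It uses at most $2^h$ cells, where $h$ is polynomial in $|z|$. Let $n$ be least such that $2^n>\max(D+3,\,c(2^h+1))$. Let $Q$ consist of $5c$ and the first $n$ primes, and let $m$ be the least common multiple of $Q$. Then $m\ge2^n$, so $m=ck$ with $k-1\ge2^h$. The structures $K_T$ and $K^+_m$ and the binary expansion of $B:=m+4$ are computable in polynomial time. The positive structure is the disjoint union of $K_T$ and $K^+_m$, and the negative one is $K^-$.

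If $z\in L$, then by Lemmas~\ref{lem:tm} and~\ref{lem:easy}, both $\theta_m$ and $\lF(p\Leftrightarrow\lX^m r)$ are separating. They have size $B$, and at least one of them is in $\LTL(\Op)$. If $z\notin L$, then $K_T$ has an $m$-tight trace by Lemma~\ref{lem:tm}. By Lemma~\ref{lem:hard}, no formula of size at most $B$ is separating.

If $L\in\PSPACE$, then $T$ uses only polynomially many cells, say $h$. We take $m:=5c(h+D+4)$ and $Q:=\{m\}$. Now $B$ can be written in unary, and the same argument applies.
\end{proof}

\subsection{Discussion}

Since $\NP\subseteq\PSPACE\subsetneq\EXPSPACE$, Theorem~\ref{thm:exp} and Proposition~\ref{prop:ctl} give the following.

\begin{corollary}
On Kripke structures and with $B$ in binary, $\CTL_{\Learn}$ reduces to $\LTL_{\Learn}$ in polynomial time, but $\LTL_{\Learn}$ does not reduce to $\CTL_{\Learn}$ in polynomial time.
\end{corollary}

Theorem~\ref{thm:exp} also holds if the size of a formula is the number of nodes of its syntax tree, as in~\cite{MFL}. Indeed, that number is at least $\Sz$, and it equals $m+4$ for the two formulae of Lemma~\ref{lem:easy}.

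\section{LTL separability is undecidable for four fragments}

We now drop the size bound.

\begin{theorem}\label{thm:und}
Let $\{\lX\}\subseteq\Op\subseteq\{\neg,\wedge,\vee,\lX,\lF,\lG\}$. Then $\LTL_{\Sep}(\Op)$ is undecidable if and only if $\Op$ is one of
\[
\{\lX,\lF,\wedge\},\qquad\{\lX,\lF,\lG,\wedge\},\qquad\{\lX,\lG,\vee\},\qquad\{\lX,\lF,\lG,\vee\}.
\]
For the first two sets, undecidability holds with two propositions, one positive structure and the single negative word $(\{p\}\{r\})^\omega$. For the last two, it holds with one positive and two negative structures, the propositions being part of the input.
\end{theorem}

Both reductions are from the problem of halting on the blank tape. We keep the notation of Section~\ref{sec:tm}.

\subsection{Patterns}

A \emph{pattern} is a finite set $A\subseteq\N\times\Prop$. It \emph{occurs} at position $i$ of $w$ if $x\in w[i+j]$ for all $(j,x)\in A$. A word is \emph{sparse} if no proposition holds at two consecutive positions.

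\begin{definition}
For $\varphi\in\LTL(\lX,\lF,\lG,\wedge)$, the pattern $A(\varphi)$ is defined by
\begin{gather*}
A(x):=\{(0,x)\},\qquad A(\alpha\wedge\beta):=A(\alpha)\cup A(\beta),\\
A(\lX\alpha):=\{(j+1,x)\mid(j,x)\in A(\alpha)\},\qquad A(\lF\alpha):=A(\lG\alpha):=\emptyset.
\end{gather*}
The \emph{floating patterns} of $\varphi$ are the patterns $A(\chi)$ such that $\lF\chi$ is a sub-formula of $\varphi$.
\end{definition}

\begin{example}
For $\varphi=\lX p\wedge\lF(r\wedge\lX^2p\wedge\lF r)$, we have $A(\varphi)=\{(1,p)\}$. The floating patterns are $\{(0,r),(2,p)\}$ and $\{(0,r)\}$.
\end{example}

\begin{lemma}\label{lem:pat}
Let $\varphi\in\LTL(\lX,\lF,\lG,\wedge)$ and let $w$ be a word.
\begin{enumerate}
\item If $w\models\varphi$, then $A(\varphi)$ occurs at position $0$ of $w$, and every floating pattern occurs in $w$.
\item Assume that some sparse word satisfies $\varphi$. If $A(\varphi)$ occurs at position $0$ of $w$, and every floating pattern occurs infinitely often in $w$, then $w\models\varphi$.
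\end{enumerate}
\end{lemma}
\begin{proof}
By induction, $A(\chi)$ occurs wherever $\chi$ holds. Moreover, if a formula of this fragment holds somewhere in a word, then so does each of its arguments. Hence every sub-formula of $\varphi$ holds somewhere in every model of $\varphi$. The first item follows.

For the second, let $\lG\chi$ be a sub-formula. It holds somewhere in a sparse word, so $A(\chi)$ occurs there at two consecutive positions. Hence $A(\chi)=\emptyset$. We now show by induction that each sub-formula holds at every position of $w$ where its pattern occurs. This is clear for propositions, $\wedge$ and $\lX$. For $\lF\chi$, the induction hypothesis makes $\chi$ true infinitely often, so $\lF\chi$ is true everywhere. For $\lG\chi$, it makes $\chi$ true everywhere, because $A(\chi)=\emptyset$.
\end{proof}

\subsection{The conjunctive fragments}

Let $u$ be the word in which $p$ holds only at position $0$, and $r$ holds exactly at the positions $ck$ with $k\ge2$. Let $u':=\emptyset\cdot u$ and $v:=(\{p\}\{r\})^\omega$. We consider the sample $\mathcal P:=\{K_T,u,u'\}$, $\mathcal N:=\{v\}$.

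\begin{lemma}\label{lem:conj}
If $T$ halts, this sample is separable in $\LTL(\lX,\lF,\wedge)$. If it is separable in $\LTL(\lX,\lF,\lG,\wedge)$, then $T$ halts.
\end{lemma}
\begin{proof}
Suppose that $T$ halts within $k-1$ cells. Then $\theta_{ck}$ holds on $u$ and $u'$, and on $K_T$ by Lemma~\ref{lem:tm}. It fails on $v$ because $ck$ is even.

Conversely, let $\varphi$ be separating. The pattern $A(\varphi)$ occurs at position $0$ of both $u$ and $u'$. Since $u[i]\cap u'[i]=\emptyset$ for all $i$, it is empty. The word $u$ is a sparse model of $\varphi$, and $v\not\models\varphi$. By Lemma~\ref{lem:pat}, some floating pattern $A$ occurs in $u$ but does not occur infinitely often in $v$.

If $A$ did not mention $p$, all its offsets would have the same parity, and it would occur infinitely often in $v$. So $A$ mentions $p$, and its occurrence in $u$ is at position $0$. Also $A\ne\{(0,p)\}$, as this pattern occurs infinitely often in $v$. Hence $A$ contains $(0,p)$ and $(ck,r)$ for some $k\ge2$.

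By Lemma~\ref{lem:pat}, $A$ occurs in every trace of $K_T$. Thus $K_T\models\theta_{ck}$, and $T$ halts by Lemma~\ref{lem:tm}.
\end{proof}

\subsection{The disjunctive fragments}

Let $\overline w$ and $\overline K$ be obtained from $w$ and $K$ by complementing every label. For $\varphi\in\LTL(\lX,\lF,\lG,\vee)$, let $\psi$ be obtained by replacing $\vee$ by $\wedge$ and exchanging $\lF$ and $\lG$. Then $\overline w\models\varphi$ if and only if $w\not\models\psi$. Therefore $\varphi$ separates $(\{\overline{K_0}\},\{\overline{K_1},\overline{K_2}\})$ if and only if
\begin{equation}\label{eq:dual}
\psi\text{ holds on no trace of }K_0,\text{ on some trace of }K_1,\text{ and on some trace of }K_2.
\end{equation}
The quantifiers over traces differ from those of Lemma~\ref{lem:conj}, so a new construction is needed.

\begin{definition}
We use propositions $a_\gamma$ and $b_\gamma$ for $\gamma\in\Gamma$. For $s,t\in\Gamma^\omega$, let
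\[
\langle s,t\rangle:=\{a_{s_0},b_{t_0}\}\ \emptyset\ \{a_{s_1},b_{t_1}\}\ \emptyset\ \cdots.
\]
A \emph{certificate} is a finite sequence $y=y_0\cdots y_n$ over $\Gamma$ such that $y_0=\dagger$, and $y_j$ is a halting symbol exactly when $j=n$. It defines the patterns $a(y):=\{(2j,a_{y_j})\mid j\le n\}$ and $b(y):=\{(2j,b_{y_j})\mid j\le n\}$.
\begin{itemize}
\item The traces of $K_1$ are the words $\langle s,\hat s\rangle$, for all candidates $s$.
\item The traces of $K_2$ are the words $\langle z,z\rangle$, for $z\in{\dagger}\,(\Gamma\setminus\{\dagger\})^\omega$.
\item The traces of $K_0$ are the words in which $a(y)$ occurs for no certificate $y$, together with those in which $b(y)$ occurs for no certificate $y$.
\end{itemize}
\end{definition}

These structures are computable from $T$. For $K_0$, each of the two families consists of the words that avoid a regular set of finite factors.

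\begin{lemma}\label{lem:disj}
If $T$ halts, some $\psi\in\LTL(\lX,\lF,\wedge)$ satisfies~\eqref{eq:dual}. If some $\psi\in\LTL(\lX,\lF,\lG,\wedge)$ satisfies~\eqref{eq:dual}, then $T$ halts.
\end{lemma}
\begin{proof}
Suppose that $T$ halts within $k-1$ cells, and let $s:=s^k$. Then $\hat s=s_ks_{k+1}\cdots$ begins with a certificate $y_0\cdots y_n$. The formula
\[
\lF\Bigl(\bigwedge_{j\le n}\lX^{2j}a_{y_j}\Bigr)\wedge\lF\Bigl(\bigwedge_{j\le n}\lX^{2j}b_{y_j}\Bigr)
\]
holds on $\langle s,\hat s\rangle\in\Tr(K_1)$ and on $\langle\hat s,\hat s\rangle\in\Tr(K_2)$, but on no trace of $K_0$.

Conversely, let $\psi$ satisfy~\eqref{eq:dual}, with models $v_1=\langle s,\hat s\rangle$ and $v_2=\langle z,z\rangle$. Both are sparse. For a pattern $A$, let $[A]$ be the shortest finite word that has $x$ at position $j$ exactly when $(j,x)\in A$, followed by two empty letters. Let $A_1,\dots,A_h$ be the floating patterns of $\psi$, and put
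\[
w:=[A(\psi)]\,\bigl([A_1]\cdots[A_h]\,\emptyset\bigr)^\omega.
\]
By Lemma~\ref{lem:pat}, $w\models\psi$. So $w$ is not a trace of $K_0$, and there are certificates $y,y'$ such that $a(y)$ and $b(y')$ occur in $w$.

Consecutive positions of these patterns are two apart, whereas non-empty letters of different factors $[A]$ are at least three apart. So each of the two occurrences lies within one factor $[A]$. By the first item of Lemma~\ref{lem:pat}, $a(y)$ and $b(y')$ therefore occur in both $v_1$ and $v_2$.

In $v_2$, the propositions $a_\dagger$ and $b_\dagger$ hold only at position $0$. Hence $y$ and $y'$ both equal the prefix of $z$ that ends at its first halting symbol. Write it $y_0\cdots y_n$. In $v_1$, the proposition $b_\dagger$ holds only at position $0$, and $a_\dagger$ only at position $2k$, where $k\ge2$ is the index of $\dagger$ in $s$. Thus $s_{i+k}=y_i=\hat s_i$ for all $i\le n$. By Lemma~\ref{lem:tm}, $s^k$ has the halting symbol $y_n$ at position $n+k$, so $T$ halts.
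\end{proof}

\subsection{The decidable fragments}

\begin{lemma}\label{lem:dec}
For the other $28$ sets $\Op$ of Theorem~\ref{thm:und}, $\LTL_{\Sep}(\Op)$ is decidable.
\end{lemma}
\begin{proof}
Merge the positive structures into one structure $K$. Let ${\uparrow}K$ be the set of words that contain, letter by letter, some trace of $K$. It is the trace set of a computable structure, and inclusion of trace sets is decidable. The five cases below cover all $28$ sets.
\begin{enumerate}
\item \emph{$\Op$ contains $\neg$ and a binary operator.} The sample is separable if and only if every $N\in\mathcal N$ has a trace $v\notin\Tr(K)$. This is clearly necessary. Given such a $v$, every trace of $K$ satisfies some formula $\lX^i x$ or $\neg\lX^i x$ that is false on $v$. By K\H{o}nig's lemma, finitely many of these formulae cover $\Tr(K)$. Take their disjunction, and then the conjunction over all $N$.

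\item \emph{$\Op$ contains $\wedge$ and $\vee$, but not $\neg$.} The sample is separable if and only if every $N\in\mathcal N$ has a trace outside ${\uparrow}K$. This is necessary because the formulae are monotone. It is sufficient by the argument of case 1, now with formulae $\lX^i x$ only.

\item \emph{$\vee\in\Op\subseteq\{\lX,\lF,\vee\}$.} Every formula is equivalent to a possibly infinite disjunction of formulae $\lX^i x$. It therefore fails on each of several words if and only if it fails on their letterwise union. So we may replace $\mathcal N$ by the synchronous product of its structures, labelled by unions. With one negative structure, the construction of case 2 uses only $\lX$ and $\vee$, and the same criterion applies.

\item \emph{$\Op$ contains no binary operator.} Every formula is equivalent to some $\lX^i\chi$ with $\chi\in\LTL(\Op\setminus\{\lX\})$. Up to equivalence there are finitely many strings of operators among $\neg,\lF,\lG$, by duality and the laws $\lF\lF=\lF$ and $\lF\lG\lF=\lG\lF$. So finitely many $\chi$ need to be tried. Whether a structure satisfies $\lX^i\chi$ depends only on $\chi$ and on the set of states reachable in exactly $i$ steps. If the sample has $n$ states, it is thus enough to try $i<2^n$.

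\item \emph{$\wedge\in\Op\subseteq\{\lX,\lG,\wedge\}$.} Every formula is equivalent to a possibly infinite conjunction of formulae $\lX^i x$. So the sample is separable if and only if, for every $N\in\mathcal N$, some $\lX^i x$ separates $K$ from $N$. This is decidable by case 4.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:und}}

\begin{proof}
Lemma~\ref{lem:conj} reduces the halting problem to the first two fragments, once the three positive structures are merged. Lemma~\ref{lem:disj} and the equivalence~\eqref{eq:dual} reduce it to the last two. Lemma~\ref{lem:dec} handles the remaining fragments.
\end{proof}

\begin{corollary}
For each of the four fragments of Theorem~\ref{thm:und}, no computable function of the sample bounds the size of a smallest separating formula on all separable samples.
\end{corollary}
\begin{proof}
Otherwise, one could decide separability by model checking all formulae up to that size.
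\end{proof}

\section{Conclusion}

When both logics are learned from Kripke structures, LTL is the harder one. With a binary size bound, the problem is $\EXPSPACE$-complete for LTL and $\NP$-complete for CTL. Without a bound, it is undecidable for four simple fragments of LTL and decidable for every fragment of CTL.

Our classification does not cover fragments without $\lX$, nor those with $\Rightarrow$, $\Leftrightarrow$ or a binary temporal operator. In particular, when $\Leftrightarrow$ is the only binary operator, a case singled out in~\cite{BNR}, Theorem~\ref{thm:exp} settles $\LTL_{\Learn}(\lX,\lF,\Leftrightarrow)$, but we do not know whether $\LTL_{\Sep}(\lX,\lF,\Leftrightarrow)$ is decidable. Finally, our lower bound for full LTL relies on the exact value of $B$. We leave open whether approximating the minimal size within a constant factor is as hard.

\end{document}
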